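\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NLL}{\mathrm{NLL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Entropy-Rate Floor for Lipschitz Diffusion Models\\ and Its Collapse at $\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kodama and Hinczewski proposed that the entropy rate of a learned score places a floor under the negative log-likelihood of a diffusion model. We find the best floor of this kind for networks with given Lipschitz constants. It is the value of a pursuit problem in the plane, it holds for all data in every dimension, and it is attained on Gaussian data as the dimension grows. The floor has a sharp threshold. For Gaussian data whose scale the noise increases by a factor of at most $3+2\sqrt2$, optimal likelihood requires entropy proportional to the dimension if the time-integrated Lipschitz constant is below $\pi$. Above $\pi$, the excess negative log-likelihood and the entropy rate can both be exponentially small in the dimension. The constants $\pi$ and $3+2\sqrt2$ are both exact. For arbitrary image data, every Lipschitz network has a counterpart with the same likelihood and an exponentially small entropy rate.
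\end{abstract}

\section{Introduction}
A score-based diffusion model turns noise into data by undoing a process that creates entropy \citep{SohlDickstein2015,Song2021}. This invites a thermodynamic analysis \citep{Ikeda2025}, with the network in the role of Maxwell's demon \citep{Premkumar2025}. Kodama and Hinczewski \citep{Kodama2025} asked whether the demon's entropy rate limits its negative log-likelihood (NLL). They obtain a rate $\dot S_\theta$ by plugging the learned score into the formula for the forward process, and propose
\begin{equation}\label{eq:KH}
\NLL\;\ge\;\frac{S_0+S_1}{2}-\frac12\int_0^1\dot S_\theta(t)\,dt ,
\end{equation}
with $S_0$ and $S_1$ the entropies of the data and the prior. An optimal model would then have to register at least $S_1-S_0$ nats, an amount proportional to the dimension $d$. Inequality \eqref{eq:KH} does not hold for every network (Section~\ref{sec:rates}). The question it raises remains: what floor do the entropy rates impose?

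We show that the answer depends on the Lipschitz constant of the network, and we find it exactly for high-dimensional Gaussian data, one of the two test cases of \citep{Kodama2025}. The optimization over all networks reduces to steering one point in the plane (Theorem~\ref{thm:floor}). Let $\Lambda_\theta$ be the time integral of the Lipschitz constant of the probability flow field, and let $R=(S_1-S_0)/d$. For $\Lambda_\theta\le\pi$ we obtain
\[
\NLL\;\ge\;S_0+\frac d2\left[(1-e^{-R})\,e^{-\Lambda_\theta}\cos\frac{\Lambda_\theta}{2}-\Big(\frac1{2d}\int_0^1\dot S_\theta\,dt\Big)^{1/2}\right]_+^2 .
\]
The zero at $\Lambda_\theta=\pi$ is a true threshold when $e^R\le3+2\sqrt2$: beyond it, no floor of order $d$ exists. For large $R$ the threshold is $R+O(e^{-R/4})$, where $R$ is also the value of $\Lambda_\theta$ for the true score (Theorem~\ref{thm:threshold}).

Most earlier work bounds the NLL of the stochastic sampler from above by the score error \citep{Song2021ML,Dupuis2026}. Lu et al.\ \citep{Lu2022} showed that this does not carry over to the probability flow. Khelifa et al.\ \citep{Khelifa2026} rule out lower bounds in terms of the score error by adding divergence-free errors. Such errors increase $\dot S_\theta$, so they leave our question open. Volume arguments for Lipschitz flows \citep{Verine2021} give the obstruction $\Lambda_\theta\ge R$, which does not involve entropy rates. Our lower bound combines Fernique's functional \citep{Fernique1975} with a Wasserstein estimate of the kind used by Kwon et al.\ \citep{Kwon2022}. The constant $\pi$ is a turning angle, as is the $2\pi$ in Yorke's bound on periodic orbits \citep{Yorke1969}. Our constructions place a Lipschitz field outside a typical set, a device that Cao et al.\ \citep{Cao2026} used to make Langevin dynamics fail. To our knowledge, the planar reduction and the threshold are new.

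\section{Background}
\subsection{Score-Based Diffusion Models}
The data density $p_0$ on $\R^d$ has a finite second moment and finite entropy $S_0$. The forward process is $dx_t=g(t)\,dB_t$ on $[0,1]$, with $g$ continuous and positive. We write $p_t$ for its marginals, $D=g^2/2$, $v(t)=\int_0^tg^2$, and $\gamma_\sigma=\mathcal N(0,\sigma^2I_d)$.

A \emph{network} is a measurable field $s_\theta(x,t)$ such that $u_t=-D(t)s_\theta(\cdot,t)$ satisfies $\int_0^1(\Lip u_t+\|u_t(0)\|)\,dt<\infty$. It is a \emph{gradient network} if every $u_t$ is a gradient. Set
\[
L_\theta(t)=\Lip u_t,\qquad \Lambda_\theta=\int_0^1L_\theta(t)\,dt .
\]
The probability flow ODE $\dot x=u_t(x)$ has an $e^{\Lambda_\theta}$-bi-Lipschitz flow $T_t$. As in \citep{Kodama2025}, likelihood means the likelihood of this flow. With prior $\gamma_{\sigma_1}$, the model density is $p_\theta(x)=\gamma_{\sigma_1}(T_1x)\,|\det\nabla T_1(x)|$. If $\mu_t$ is the image of $p_0$ under $T_t$, the excess NLL is
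\begin{equation}\label{eq:K}
K_\theta:=\NLL-S_0=\KL(p_0\|p_\theta)=\KL(\mu_1\|\gamma_{\sigma_1}).
\end{equation}

\subsection{Plug-In Entropy Rates}\label{sec:rates}
The entropy rate of \citep[App.~B]{Kodama2025} and its integral are
\[
\dot S_\theta(t)=D(t)\,\E_{p_t}\|s_\theta(x,t)\|^2,\qquad I_\theta=\int_0^1\dot S_\theta(t)\,dt .
\]
The integral is also the driftless case of Premkumar's neural entropy \citep{Premkumar2025}. We will measure the rate through the equivalent speed
\[
w_\theta(t)=\big(D(t)\dot S_\theta(t)/d\big)^{1/2}=\big(\E_{p_t}\|u_t\|^2/d\big)^{1/2}.
\]
The variance preserving process reduces to our setting on dividing $x_t$ by its signal factor. This preserves $K_\theta$, $D\Lip s_\theta$ and $D\,\E\|s_\theta\|^2$.

By \emph{Gaussian data} we mean $p_0=\gamma_{\sigma_0}$ with prior $p_1$. Then $p_t=\gamma_{\sigma(t)}$, where
\begin{equation}\label{eq:sigma}
\sigma(t)^2=\sigma_0^2+v(t),\qquad \sigma_1=\sigma(1),\qquad R:=\log(\sigma_1/\sigma_0).
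\end{equation}
The true score $-x/\sigma(t)^2$ has $K_\theta=0$, $\Lambda_\theta=R$ and $I_\theta=S_1-S_0=dR$.

The derivation of \eqref{eq:KH} in \citep[App.~B.2]{Kodama2025} averages along the flow with $p_t$ in place of $\mu_t$, and these differ for an inexact score. For example, multiply the true Gaussian score by $\lambda\in(0,1)$ and put $\epsilon=(1-\lambda)R$. Then $I_\theta=\lambda^2dR$ and $K_\theta=d\,[\epsilon+(e^{-2\epsilon}-1)/2]\le d\epsilon^2$. Inequality \eqref{eq:KH} would require $K_\theta\ge d\epsilon(1+\lambda)/2$, which fails for $\lambda$ near $1$. A valid floor has to track the separation between $\mu_t$ and $p_t$.

\section{Main Results}
\subsection{Exact Lower Bound on Negative Log-Likelihood}
We describe a law $\mu$ by two numbers. With $X\sim\mu$ and $Z\sim\gamma_1$, let
\[
a(\mu)=\frac1d\max_{\text{couplings}}\E[X\cdot Z],\qquad b(\mu)=\Big(\frac1d\E\|X\|^2-a(\mu)^2\Big)^{1/2}.
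\]
Among the laws $\gamma_\sigma$, the closest to $\mu$ in Wasserstein distance is $\gamma_{a(\mu)}$, and its distance is $\sqrt d\,b(\mu)$. For general data we set $\sigma_0=a(p_0)$ and $b_0=b(p_0)$, and keep the definitions \eqref{eq:sigma}. Gaussian data have $b_0=0$.

Let $c(t)=(\sigma(t),0)$, a target moving along the horizontal axis of the plane. Let $L,w\ge0$ be integrable functions on $[0,1]$. An absolutely continuous path $z(t)=(a(t),b(t))$ with $a>0$ and $z(0)=(\sigma_0,b_0)$ is \emph{admissible} if, for almost every $t$, some $y\in\R^2$ satisfies
\begin{equation}\label{eq:adm}
|y|\le w+b_0L,\qquad |\dot z-y|\le L\,|z-c|,\qquad |\dot a|\le La,\qquad |y_1|\le L\sigma .
\end{equation}
The velocity $y$ is paid for in entropy. The rest of the velocity is free, but it is limited by the distance to the target. Define
\[
k(a,b)=\frac{a^2+b^2}{2\sigma_1^2}-\frac12-\log\frac a{\sigma_1},\qquad
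\Phi[L,w]=\inf_{z\text{ admissible}}k(z(1)).
\]
The function $k$ is nonnegative and vanishes only at $c(1)$. The dimension does not appear in this problem.

\begin{theorem}\label{thm:floor}
(a) For all data in every dimension, every network with $L_\theta\le L$ and $w_\theta\le w$ satisfies
\begin{equation}
\boxed{\NLL\;\ge\;S_0+d\,\Phi[L,w].}
\end{equation}
(b) For Gaussian data there are gradient networks, one for each $d\ge3$, with $L_\theta\le L$, $w_\theta\le w+\sigma L\sqrt{3/d}$, and $K_\theta/d\to\Phi[L,w]$ as $d\to\infty$.
\end{theorem}

Here and below, $\sigma_0$ and the noise schedule stay fixed as $d$ grows. Up to the vanishing slack in (b), $\Phi$ is the best dimension-independent floor on $K_\theta/d$, even if the entire curves $\dot S_\theta(t)$ and $L_\theta(t)$ are known.

Appendix~\ref{app:lower} proves (a). Stein's identity shows that the coordinates of $\mu_t$ form an admissible path, and Talagrand's inequality turns its endpoint into a likelihood bound. Appendix~\ref{app:attain} proves (b), using an energy that depends only on the mean and standard deviation of the pixels.

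\subsection{The Threshold at $\pi$}
Suppose $w=b_0=0$. The point $z$ starts on the target, where it has no speed, so it falls behind. To finish on the target it must get in front and wait there. This takes half a turn around the target, and the point can turn only at rate $L$. The next theorem makes this quantitative.

\begin{theorem}\label{thm:explicit}
For all data in every dimension, every network with $\Lambda_\theta\le\pi$ satisfies
\begin{equation}\label{eq:explicit}
\boxed{\NLL\;\ge\;S_0+\frac d2\left[(1-e^{-R})\,e^{-\Lambda_\theta}\cos\frac{\Lambda_\theta}2-(1+\Lambda_\theta)\frac{b_0}{\sigma_1}-\sqrt{\frac{I_\theta}{2d}}\,\right]_+^2 .}
\end{equation}
\end{theorem}

For Gaussian data, define the \emph{threshold} $\Lambda_*$ as the infimum of all $\Lambda$ for which some networks in dimensions $d\to\infty$ have $\Lambda_\theta\le\Lambda$, $I_\theta=o(d)$ and $K_\theta=o(d)$. Below $\Lambda_*$, a good likelihood costs entropy proportional to $d$.

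\begin{theorem}\label{thm:threshold}
For Gaussian data the following hold.
\begin{enumerate}
\item[(a)] $\Lambda_*\ge\max(\pi,R)$, and
\begin{equation}
\boxed{\Lambda_*=\pi\quad\Longleftrightarrow\quad\sigma_1/\sigma_0\le3+2\sqrt2 .}
\end{equation}
\item[(b)] For larger ratios, $\Lambda_*\le\pi+2(\operatorname{artanh}\eta-\arctan\eta)$, where $\eta=(2\tanh^2(R/2)-1)^{1/2}$. As $R\to\infty$, also $\Lambda_*\le R+O(e^{-R/4})$.
\item[(c)] Let $\Lambda$ exceed an upper bound on $\Lambda_*$ given in (a) or (b). Then there are a constant $C$ and, for every $d\ge3$, a gradient network with
\[
\Lambda_\theta\le\Lambda,\qquad \sup_tL_\theta(t)\le C,\qquad K_\theta+\sup_t\dot S_\theta(t)\le Ce^{-d/C}.
\]
\item[(d)] For every $\kappa>1$ there is $R_\kappa$ such that, for $R\ge R_\kappa$, some gradient networks have $K_\theta=o(d)$, $I_\theta\le3\kappa^2R$, and $\Lip s_\theta(\cdot,t)\le\kappa/\sigma(t)^2$ for all $t$.
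\end{enumerate}
\end{theorem}

The true score has Lipschitz constant $1/\sigma(t)^2$ and $I_\theta=dR$. So by (d), on a long enough schedule, a network that is never more than one percent steeper than the true score can replace the factor $d$ by a constant.

Both theorems are proved in Appendix~\ref{app:threshold}. We also show there that \eqref{eq:explicit} is sharp up to an absolute constant factor for Gaussian data with $\sigma_1/\sigma_0\le3+2\sqrt2$ and $I_\theta=o(d)$. In that range the floor closes like $d(\pi-\Lambda_\theta)^2$.

\subsection{Hiding Maxwell's Demon from the Entropy Rates}
The collapse of the floor is not special to Gaussian data. Suppose the pixels lie in $[0,1]$, and put $\bar\sigma=\sqrt{v(1)}$. We measure the distance travelled by the flow, relative to the size of the noise, by
\[
\rho=\int_0^1\rho(t)\,dt,\qquad \rho(t)=\frac1{\bar\sigma\sqrt d}\sup_{x\in[0,1]^d}\|u_t(T_tx)\| .
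\]
This is finite for every network. If the predicted noise $-\sqrt{v(t)}\,s_\theta$ has norm at most $\kappa\sqrt d$ along these trajectories, then $\rho\le\kappa$.

\begin{theorem}\label{thm:hide}
Let $p_0$ be any density on $[0,1]^d$, with $d\ge3$ and $\bar\sigma\ge4$. For every network $s_\theta$ there is a network $s_{\theta'}$ with the same map $T_1$ on $[0,1]^d$, and hence the same NLL under any prior, such that
\[
\Lambda_{\theta'}\le\Lambda_\theta+22\rho+42,\qquad \sup_t\dot S_{\theta'}(t)\le C(1+\Lambda_\theta+\rho)^2e^{-d/C}.
\]
The constant $C$ depends only on the noise schedule.
\end{theorem}

The new demon shifts the brightness of the image until the forward process is very unlikely to produce it, does its work there, and shifts it back (Appendix~\ref{app:hide}). The networks in Theorems~\ref{thm:threshold}(c) and~\ref{thm:hide} vanish on an open set of $p_t$-probability at least $1-Ce^{-d/C}$. Their exchange entropy rate $g^2\E_{p_t}[\nabla\cdot s]$, as defined in \citep{Kodama2025}, is therefore exponentially small too.

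\section{Numerical Values}
Table~\ref{tab} evaluates Theorem~\ref{thm:threshold} for standard Gaussian data and the five schedules $g(t)=\varsigma^t$ used in \citep{Kodama2025}. The entries come from the formulas above and involve no training. In every case the true score lies below the threshold, so networks of similar regularity do face an entropy-rate floor. Multiplying the Lipschitz integral of the true score by a factor between about $1.45$ and $2.02$, depending on the schedule, is enough to remove it.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\varsigma$ & 10 & 15 & 20 & 25 & 30\\
\midrule
$\sigma_1/\sigma_0$ & 4.74 & 6.51 & 8.22 & 9.90 & 11.54\\
$\Lambda_\theta=R$ for the true score & 1.56 & 1.87 & 2.11 & 2.29 & 2.45\\
Threshold $\Lambda_*$ & $\pi$ & $(\pi,3.17]$ & $(\pi,3.29]$ & $(\pi,3.42]$ & $(\pi,3.53]$\\
\bottomrule
\end{tabular}
\caption{The threshold for five variance exploding schedules. At zero entropy rate, \eqref{eq:KH} predicts an excess NLL of at least $R/2$ nats per dimension. Above $\Lambda_*$, the attainable excess per dimension tends to $0$.}
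\label{tab}
\end{table}

\section{Conclusion}
Entropy rates do limit likelihood, as Kodama and Hinczewski suggested, provided the network is regular enough. For Gaussian data we have found the exact limit and the regularity at which it disappears.

\textbf{Entropy Rates as Diagnostics}. A plug-in rate should be read together with a Lipschitz bound. Without one, Theorem~\ref{thm:hide} makes any attainable likelihood compatible with a negligible rate.

\textbf{Thermodynamic Hardware}. The plug-in rate averages over the forward marginals, while a device dissipates heat in the states it visits. Our networks separate these two distributions, so their small rates do not imply a small physical cost.

\textbf{Limitations}. The floor is proved to be attained only for isotropic Gaussian data, and \eqref{eq:explicit} is informative only when $b_0$ is small. Our networks are poor score estimates, so minimizers of the score matching loss may obey stronger bounds. We have not treated the likelihood of the stochastic sampler.

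\appendix
\section{Lower Bound for Negative Log-Likelihood}\label{app:lower}
\subsection{Planar Coordinates of a Distribution}
For random vectors write $\langle U,V\rangle=\E[U\cdot V]/d$ and $\|U\|_*=\langle U,U\rangle^{1/2}$. Let $W(\mu,\nu)$ be the minimum of $\|X-X'\|_*$ over couplings of $\mu$ and $\nu$. The independent coupling shows that $a(\mu)\ge0$. Expanding the square gives
\begin{equation}\label{eq:W}
W(\mu,\gamma_\sigma)^2=(a(\mu)-\sigma)^2+b(\mu)^2\qquad(\sigma\ge0).
\end{equation}
Both coordinates are $1$-Lipschitz for $W$. For $a$, this follows by gluing couplings and applying Cauchy--Schwarz. For $b$, it follows from $b(\mu)=\min_{\sigma\ge0}W(\mu,\gamma_\sigma)$.

\subsection{Stein's Identity and Talagrand's Inequality}
The first lemma is a version of the Sudakov--Fernique comparison principle \citep{Fernique1975}.

\begin{lemma}\label{lem:stein}
If the coupling $(X,Z)$ attains $a(\mu)$ and $u:\R^d\to\R^d$ is $L$-Lipschitz, then $|\langle u(X),Z\rangle|\le L\,a(\mu)$.
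\end{lemma}
\begin{proof}
By mollification we may take $u\in C^1$. Brenier's theorem \citep{Brenier1991} gives $X=\nabla\psi(Z)$ with $\psi$ convex. The Moreau envelopes $\psi_\epsilon$ are convex with Lipschitz gradients. Almost everywhere, $\|\nabla\psi_\epsilon\|\le\|\nabla\psi\|$ and $\nabla\psi_\epsilon\to\nabla\psi$. Hence $X_\epsilon=\nabla\psi_\epsilon(Z)\to X$ in $L^2$. Stein's identity $\E[f(Z)\cdot Z]=\E[\nabla\cdot f(Z)]$ holds for Lipschitz $f$. Using it twice, together with $\nabla^2\psi_\epsilon\succeq0$,
\[
\big|\E[u(X_\epsilon)\cdot Z]\big|=\big|\E\operatorname{tr}\big(\nabla u(X_\epsilon)\nabla^2\psi_\epsilon(Z)\big)\big|\le L\,\E\operatorname{tr}\nabla^2\psi_\epsilon(Z)=L\,\E[X_\epsilon\cdot Z].
\]
Let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:tal}
If $\mu$ has a finite second moment and finite entropy $S(\mu)$, then $a(\mu)>0$ and $\KL(\mu\|\gamma_{\sigma_1})\ge d\,k(a(\mu),b(\mu))$.
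\end{lemma}
\begin{proof}
For every $\sigma>0$,
\begin{equation}\label{eq:KLg}
\frac1d\KL(\mu\|\gamma_\sigma)=-\frac{S(\mu)}d+\frac12\log(2\pi\sigma^2)+\frac{a^2+b^2}{2\sigma^2}.
\end{equation}
Talagrand's inequality \citep{Talagrand1996} states that the left side is at least $W(\mu,\gamma_\sigma)^2/(2\sigma^2)$. With \eqref{eq:W} this gives $S(\mu)/d\le\frac12\log(2\pi\sigma^2)+a/\sigma-\frac12$. If $a=0$, letting $\sigma\to0$ contradicts finiteness of $S(\mu)$. Taking $\sigma=a$ gives $S(\mu)/d\le\frac12\log(2\pi ea^2)$. Insert this into \eqref{eq:KLg} with $\sigma=\sigma_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}(a)}\label{app:proofa}
Let $X_0\sim p_0$, $X_t=T_tX_0$ and $z(t)=(a(\mu_t),b(\mu_t))$. Each $\mu_t$ has finite entropy because $T_t$ is bi-Lipschitz. By Lemma~\ref{lem:tal} and \eqref{eq:K}, $a(t)>0$ and $K_\theta\ge d\,k(z(1))$. It remains to show that $z$ is admissible.

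The curve $t\mapsto X_t$ is absolutely continuous in $L^2$, with derivative $u_t(X_t)$ at almost every $t$. Hence $z$ is absolutely continuous. Fix such a $t\in(0,1)$ at which $z$ is also differentiable. Couple $Z$ with $X_0$ so that $(X_t,Z)$ attains $a(t)$. Then
\[
X_t=aZ+bY,\qquad\langle Y,Z\rangle=0,
\]
where $\|Y\|_*=1$ if $b>0$, and we take $Y=0$ if $b=0$. The linear map $P(U)=(\langle U,Z\rangle,\langle U,Y\rangle)$ satisfies $|P(U)|\le\|U\|_*$.

We claim that $\dot z=P(u_t(X_t))$. The function $t'\mapsto a(t')-\langle X_{t'},Z\rangle$ is nonnegative and vanishes at $t$, so $\dot a=\langle u_t(X_t),Z\rangle$. Differentiating $a^2+b^2=\|X_t\|_*^2$ then gives $b\dot b=b\langle u_t(X_t),Y\rangle$. This proves the claim when $b>0$. When $b=0$, the function $b$ has a minimum at $t$, so $\dot b=0$ and the claim holds again.

Put $y=P(u_t(\sigma Z))$, with $\sigma=\sigma(t)$. Convolution does not increase $W$, so $W(p_t,\gamma_{\sigma})\le W(p_0,\gamma_{\sigma_0})=b_0$. Therefore
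\[
|y|\le\|u_t(\sigma Z)\|_*\le w+Lb_0,\qquad |\dot z-y|\le L\|X_t-\sigma Z\|_*=L|z-c| .
\]
Lemma~\ref{lem:stein} gives $|\dot a|\le La$ when applied to $\mu_t$, and $|y_1|\le L\sigma$ when applied to $\gamma_\sigma$. These are the four conditions \eqref{eq:adm}. \qed

\section{Networks That Attain the Bound}\label{app:attain}
\subsection{Lifting a Planar Field}
Write $x\in\R^d$ as $x=\xi_1n+\xi_2\one$, where $\one=(1,\dots,1)$, $n\perp\one$, $\|n\|=\sqrt d$ and $\xi_1\ge0$. Then $\Pi x:=(\xi_1,\xi_2)$ consists of the standard deviation and the mean of the pixels. For $Z\sim\gamma_1$ we have $d\xi_1^2\sim\chi^2_{d-1}$ and $\xi_2\sim\mathcal N(0,1/d)$. Since $|\xi_1-1|\le|\xi_1^2-1|$,
\begin{equation}\label{eq:conc}
\E|\Pi Z-(1,0)|^2\le3/d,\qquad \Pr\big(|\Pi Z-(1,0)|\ge\delta\big)\le C_\delta e^{-d/C_\delta}\quad(\delta>0).
\end{equation}
Let $\tilde\xi=(-\xi_1,\xi_2)$ denote reflection. A planar field $V$ is \emph{symmetric} if $V(\tilde\xi)=\widetilde{V(\xi)}$. Its \emph{lift} is
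\[
\widehat V(x)=V_1(\Pi x)\,n+V_2(\Pi x)\,\one .
\]
This is well defined because $V_1=0$ when $\xi_1=0$. It satisfies $\|\widehat V(x)\|=\sqrt d\,|V(\Pi x)|$.

\begin{lemma}\label{lem:lift}
If $V$ is symmetric and $L$-Lipschitz, then $\widehat V$ is $L$-Lipschitz. If also $V=\nabla F$, then $\widehat V$ is the gradient of $x\mapsto d\,F(\Pi x)$.
\end{lemma}
\begin{proof}
Fix $\xi=\Pi x$ and $\xi'=\Pi x'$. Both sides of $\|\widehat V(x)-\widehat V(x')\|^2\le L^2\|x-x'\|^2$ are affine in $\omega=n\cdot n'/d\in[-1,1]$. At $\omega=1$ the inequality is the Lipschitz condition for the pair $\xi,\xi'$. At $\omega=-1$ it is the condition for $\xi$ and the reflection of $\xi'$. The second claim follows from $\nabla\xi_1=n/d$, $\nabla\xi_2=\one/d$ and continuity of $\widehat V$.
\end{proof}

\begin{lemma}\label{lem:like}
Let $V_t$ be a measurable family of symmetric fields with $\int_0^1(\Lip V_t+|V_t(0)|)\,dt<\infty$, and let $\Psi$ be its time-one flow. For Gaussian data, the networks $u_t=\widehat V_t$ satisfy $K_\theta/d\to k(\Psi(c(0)))$. If $\Psi(\xi)=(\sigma_1/\sigma_0)\xi$ near $c(0)$, then $K_\theta\le Ce^{-d/C}$ with $C$ independent of $d$.
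\end{lemma}
\begin{proof}
Let $\Lambda=\int_0^1\Lip V_t\,dt$. Symmetry gives $|V_{t,1}(\xi)|\le|\xi_1|\Lip V_t$, so $e^{-\Lambda}\le\Psi_1(\xi)/\xi_1\le e^\Lambda$. The lifted flow keeps $n$ fixed and moves $\Pi x$ by the planar flow. Lebesgue measure is a constant multiple of $\xi_1^{d-2}d\xi\,dn$, so $|\det\nabla T_1|=(\Psi_1/\xi_1)^{d-2}|\det\nabla\Psi|$. Hence $\log(p_0/p_\theta)(x)=d\,H(\Pi x)+H_0(\Pi x)$ almost everywhere, where
\[
H(\xi)=\frac{|\Psi(\xi)|^2}{2\sigma_1^2}-\frac{|\xi|^2}{2\sigma_0^2}-\log\frac{\sigma_0\Psi_1(\xi)}{\sigma_1\xi_1},\qquad H_0(\xi)=2\log\frac{\Psi_1(\xi)}{\xi_1}-\log|\det\nabla\Psi(\xi)| .
\]
Here $|H_0|\le4\Lambda$ and $|H(\xi)|\le C(1+|\xi|^2)$. Also, $H$ is continuous at $c(0)$, with value $k(\Psi(c(0)))$. By \eqref{eq:conc}, $\Pi X_0\to c(0)$ in $L^2$, which proves the limit. Under the last hypothesis, $H$ and $H_0$ vanish near $c(0)$. Cauchy--Schwarz and the tail bound in \eqref{eq:conc} then give the exponential estimate.
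\end{proof}

\subsection{Interpolation by Gradient Fields}
We use the extension theorem of Wells and Le Gruyer \citep{Wells1973,LeGruyer2009}. Let $L>0$, and let $f:E\to\R$ and $V:E\to\R^2$ be given on a closed set $E\subset\R^2$. There is a function $F$ on $\R^2$ with $L$-Lipschitz gradient and $(F,\nabla F)=(f,V)$ on $E$ if and only if, for all $\xi,\xi'\in E$,
\begin{equation}\label{eq:wells}
\Big|f(\xi)-f(\xi')-\tfrac12\big(V(\xi)+V(\xi')\big)\cdot(\xi-\xi')\Big|\le\frac L4|\xi-\xi'|^2-\frac{|V(\xi)-V(\xi')|^2}{4L}.
\end{equation}
If the prescribed values are invariant under reflection, we may replace $F(\xi)$ by $\frac12(F(\xi)+F(\tilde\xi))$. Then $\nabla F$ is symmetric.

\begin{lemma}\label{lem:interp}
Let $z=(a,b)$ and $c=(\sigma,0)$ with $a,\sigma>0$. Suppose $q,y\in\R^2$ satisfy $|q-y|\le L|z-c|$, $|q_1|\le La$ and $|y_1|\le L\sigma$. Then some symmetric $L$-Lipschitz gradient field has $V(z)=q$ and $V(c)=y$.
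\end{lemma}
\begin{proof}
If $L=0$, take the constant field $q$. Otherwise prescribe $V$ on $\{z,\tilde z,c,\tilde c\}$ by symmetry, and put
\[
f(c)=f(\tilde c)=0,\qquad f(z)=f(\tilde z)=\tfrac12(q+y)\cdot(z-c).
\]
For the pairs $(z,c)$, $(z,\tilde z)$ and $(c,\tilde c)$, the left side of \eqref{eq:wells} is zero. The right side is nonnegative by the three hypotheses, in that order.

For the pair $(z,\tilde c)$, write $q_1=\alpha La$ and $y_1=\beta L\sigma$ with $|\alpha|,|\beta|\le1$. The left side is $|y_1a-q_1\sigma|=La\sigma|\beta-\alpha|$. The right side exceeds that of the pair $(z,c)$ by $La\sigma(1-\alpha\beta)$. Finally, $|\beta-\alpha|\le1-\alpha\beta$ because $(1\pm\alpha)(1\mp\beta)\ge0$. The remaining pairs are reflections of these.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}(b)}\label{app:proofb}
Let $z$ be admissible, with $b_0=0$. For almost every $t$, Lemma~\ref{lem:interp} gives a symmetric $L(t)$-Lipschitz gradient field with $V_t(z(t))=\dot z(t)$ and $|V_t(c(t))|\le w(t)$. Take Borel versions of $L$, $w$ and $\dot z$. The pairs $(t,V)$ with these properties then form a Borel subset of $[0,1]\times C(\R^2;\R^2)$. The Jankov--von Neumann selection theorem \citep[Thm.~18.1]{Kechris1995} provides a Lebesgue measurable choice $t\mapsto V_t$. Set $V_t=0$ at the exceptional times.

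By uniqueness of solutions, $\Psi(c(0))=z(1)$. By Lemma~\ref{lem:lift}, $u_t=\widehat V_t$ defines a gradient network with $L_\theta\le L$. By \eqref{eq:conc},
\[
w_\theta(t)=\big(\E|V_t(\sigma(t)\Pi Z)|^2\big)^{1/2}\le w(t)+\sigma(t)L(t)\sqrt{3/d}.
\]
Lemma~\ref{lem:like} gives $K_\theta/d\to k(z(1))$. Apply this to a minimizing sequence of paths, passing to the next path slowly enough as $d$ grows. \qed

\section{The Threshold}\label{app:threshold}
Throughout, $m=(\sigma_0+\sigma_1)/2$ and $r=(\sigma_1-\sigma_0)/2$. We will use
\begin{equation}\label{eq:ratio}
\frac{r\sin\varphi}{m-r\cos\varphi}\le1\ \text{ for all }\varphi\in[0,\pi]
\iff \sqrt2\,r\le m\iff\frac{\sigma_1}{\sigma_0}\le3+2\sqrt2 .
\end{equation}
The function $k$ has minimum $0$ at $c(1)$ and Hessian $\operatorname{diag}(\sigma_1^{-2}+a^{-2},\sigma_1^{-2})$. Hence
\begin{equation}\label{eq:k}
\frac{|z-c(1)|^2}{2\sigma_1^2}\le k(z),\qquad\text{and}\qquad k(z)\le\Big(1+\frac{\sigma_1^2}{\sigma_0^2}\Big)\frac{|z-c(1)|^2}{2\sigma_1^2}\ \text{ if }a\ge\sigma_0 .
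\end{equation}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:turn}
Take $L=L_\theta$, $w=w_\theta$, $\Lambda=\Lambda_\theta$, and the path $z$ of Appendix~\ref{app:proofa}. Identify the plane with $\mathbb C$ and put $\zeta=z-\sigma$. By \eqref{eq:adm}, $|\dot z|\le w+b_0L+L|\zeta|$. So $\dot z=A\zeta+Q$ for measurable complex functions with $|A|\le L$ and $|Q|\le w+b_0L$. Let $h(t)=\int_t^1A$. Then $(e^h\zeta)'=e^h(Q-\dot\sigma)$, and so
\begin{equation}\label{eq:var}
e^{h(t)}\zeta(t)=e^{h(0)}\,ib_0+\int_0^te^h(Q-\dot\sigma).
\end{equation}
The real and imaginary parts of $h$ each range over an interval of length at most $\Lambda\le\pi$. In particular, every value of $e^h$ lies within angle $\Lambda/2$ of one fixed direction. Projecting onto that direction and using $\dot\sigma>0$ gives
\[
\Big|\int_0^1e^h\dot\sigma\Big|\ge\min|e^h|\,\cos\frac\Lambda2\,(\sigma_1-\sigma_0).
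\]
Use this in \eqref{eq:var} at $t=1$ and divide by $\max|e^h|\le e^\Lambda\min|e^h|$:
\[
e^{-\Lambda}\cos\frac\Lambda2\,(\sigma_1-\sigma_0)\le|\zeta(1)|+(1+\Lambda)b_0+\int_0^1w .
\]
By \eqref{eq:k}, and by Cauchy--Schwarz with $\int_0^1D\le\sigma_1^2/2$,
\begin{equation}\label{eq:small}
|\zeta(1)|\le\sigma_1\sqrt{2K_\theta/d},\qquad \int_0^1w\le\sigma_1\sqrt{I_\theta/(2d)} .
\end{equation}
Dividing by $\sigma_1$ and solving for $K_\theta$ gives \eqref{eq:explicit}. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:threshold}}
Theorem~\ref{thm:explicit} gives $\Lambda_*\ge\pi$. The condition $|\dot a|\le La$ gives $a(1)\le\sigma_0e^{\Lambda_\theta}$, while $K_\theta=o(d)$ forces $a(1)\to\sigma_1$. So $\Lambda_*\ge R$.

Now suppose $\Lambda_*=\pi$. We show that nearly optimal paths converge to a semicircle. By \eqref{eq:small}, there are paths $z_j$, admissible for $(L_j,w_j)$, with $\limsup\int L_j\le\pi$, $\int w_j\to0$ and $\zeta_j(1)\to0$. Enlarging $L_j$, we may assume $L_j>0$ and $\Lambda_j:=\int L_j\to\pi$.

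For the $j$th path use the clock $\varphi=(\pi/\Lambda_j)\int_0^tL_j\in[0,\pi]$. In this clock, both $\log a_j$ and the function $h_j$ of Appendix~\ref{app:turn} are $(\Lambda_j/\pi)$-Lipschitz. The measure $\dot\sigma\,dt$ becomes a measure $\nu_j$ on $[0,\pi]$ of mass $2r$. Along a subsequence, $\nu_j\to\nu$ weakly and $h_j\to h$ uniformly, where $h$ is $1$-Lipschitz and $h(\pi)=0$.

Equation \eqref{eq:var} at the final time gives $\int e^h\,d\nu=0$. So the values of $e^h$ do not lie in an open half-plane bounded by a line through $0$, and $\operatorname{Im}h$ has oscillation at least $\pi$. For a $1$-Lipschitz function on $[0,\pi]$, this forces $h(\varphi)=\pm i(\varphi-\pi)$. Then $\int\sin\varphi\,d\nu=\int\cos\varphi\,d\nu=0$, so $\nu=r(\delta_0+\delta_\pi)$.

Fix $0<\varphi<\pi$. The target is at $\sigma_0+\nu_j[0,\varphi]\to m$, and \eqref{eq:var} gives $\zeta_j(\varphi)\to-re^{h(0)-h(\varphi)}=-re^{\mp i\varphi}$. Thus $a_j(\varphi)\to m-r\cos\varphi$. It follows that $\log(m-r\cos\varphi)$ is $1$-Lipschitz. By \eqref{eq:ratio}, $\sigma_1/\sigma_0\le3+2\sqrt2$.

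\subsection{Going Around the Target}
\begin{lemma}\label{lem:stop}
Let $c_*=(\sigma_*,0)$ with $\sigma_0<\sigma_*<\sigma_1$. Let $z(\tau)=(a(\tau),b(\tau))$, $\tau\in[0,1]$, be a piecewise $C^1$ path that starts at $c(0)$, has $a>0$, and avoids $c_*$. Put
\[
\ell(\tau)=\max\Big(\frac{|a'|}a,\frac{|z'|}{|z-c_*|}\Big),\qquad\mathcal L=\int_0^1\ell(\tau)\,d\tau .
\]
For Gaussian data and every $\epsilon>0$, there are gradient networks with $\Lambda_\theta\le\mathcal L+\epsilon$, $\sup_tL_\theta\le C$, $\sup_t\dot S_\theta\le Ce^{-d/C}$ and $K_\theta/d\to k(z(1))$. If $z(1)=c(1)$, then also $K_\theta\le Ce^{-d/C}$. The constant $C$ does not depend on $d$.
\end{lemma}
\begin{proof}
For each $\tau$, take the values at four points from the proof of Lemma~\ref{lem:interp}, with $c=c_*$, $q=z'$, $y=0$ and $L=\ell+\epsilon/2$. Raising $L$ to $\ell+\epsilon$ increases the right side of \eqref{eq:wells} by at least $\epsilon|\xi-\xi'|^2/8$. The four points are separated uniformly in $\tau$, so \eqref{eq:wells} now holds between them with a uniform positive margin.

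Extend $f$ to closed discs of radius $\delta$ about the four points. Take $f=0$ about $c_*$, take
\[
f(\xi)=f(z)+z'\cdot(\xi-z)+\frac{a'}{2a}|\xi-z|^2
\]
about $z$, and use the reflections of these on the other two discs. Let $V=\nabla f$. Within one disc, \eqref{eq:wells} holds because $|a'|/a\le\ell$. Between different discs, it holds by uniform continuity for a small $\delta$ independent of $\tau$. We obtain symmetric $(\ell+\epsilon)$-Lipschitz gradient fields $V^\tau$ on the plane, chosen measurably as in Appendix~\ref{app:proofb}.

Pick an interval $J=[t_1,t_2]$ on which $|\sigma(t)-\sigma_*|\le\delta/2$. Set $V_t=|J|^{-1}V^{(t-t_1)/|J|}$ on $J$ and $V_t=0$ elsewhere, and let $u_t=\widehat V_t$. The bounds on $\Lambda_\theta$ and $L_\theta$ follow from Lemma~\ref{lem:lift}. The field $V_t$ vanishes within $\delta/2$ of $c(t)$, so \eqref{eq:conc} and Cauchy--Schwarz give the bound on $\dot S_\theta$.

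For $\xi$ near $c(0)$, the trajectory from $\xi$ is $z(\tau)+(a(\tau)/\sigma_0)(\xi-c(0))$, since this curve stays in the disc about $z(\tau)$ and solves the ODE there. Thus $\Psi(c(0))=z(1)$. If $z(1)=c(1)$, then $\Psi(\xi)=(\sigma_1/\sigma_0)\xi$ near $c(0)$. Lemma~\ref{lem:like} gives the claims about $K_\theta$.
\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:threshold}(a)--(c)}
By Lemma~\ref{lem:stop}, it is enough to compute $\mathcal L$ for suitable paths from $c(0)$ to $c(1)$. Note that $\mathcal L$ is unchanged by reparametrizing the path or dilating the plane.

\textbf{The semicircle.} Take $\sigma_*=m$ and $z(\varphi)=(m-r\cos\varphi,\,r\sin\varphi)$ for $0\le\varphi\le\pi$. Then $\ell=\max(1,a'/a)$. If $\sigma_1/\sigma_0\le3+2\sqrt2$, then \eqref{eq:ratio} gives $\mathcal L=\pi$. This completes (a).

For larger ratios, define $\alpha\in(0,\pi/4)$ by $\cos\alpha=m/(\sqrt2\,r)$. Since $r/m=\tanh(R/2)$, we have $\tan\alpha=\eta$. Now $a'/a>1$ exactly when $|\varphi-\pi/4|<\alpha$, and $a=r\sin\varphi$ at both ends of that interval. Therefore
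\[
\mathcal L=\pi-2\alpha+\log\frac{\sin(\pi/4+\alpha)}{\sin(\pi/4-\alpha)}=\pi+2(\operatorname{artanh}\eta-\arctan\eta).
\]

\textbf{Long schedules.} Scale so that $\sigma_0\sigma_1=1$, and take $\sigma_*=1$. For $|\tau|\le R/2$ let $z(\tau)=(e^\tau,\sinh(R/2-|\tau|))$. Then $a'/a=1$, and
\[
|z'|^2=e^{2\tau}+\cosh^2(R/2-|\tau|),\qquad |z-c_*|^2=|z'|^2-2e^\tau .
\]
So $\ell=(1-\omega)^{-1/2}$, where $\omega=2e^\tau/|z'|^2\le\min(2e^{-\tau},\,8e^{\tau+2|\tau|-R})$. Use the first bound for $\tau\ge R/4$ and the second for $\tau<R/4$. This shows that $\sup\omega$ and $\int\omega\,d\tau$ are both $O(e^{-R/4})$. Hence $\mathcal L=R+O(e^{-R/4})$, which completes (b) and (c). \qed

\textbf{Sharpness of \eqref{eq:explicit}.} Let $\sigma_1/\sigma_0\le3+2\sqrt2$ and $0<\Lambda<\pi$. Stop the semicircle at $\varphi=\Lambda-\epsilon$, where its distance from $c(1)$ is $2r\cos(\varphi/2)$. For small $\epsilon$, Lemma~\ref{lem:stop} and \eqref{eq:k} give networks with $\Lambda_\theta\le\Lambda$, $I_\theta\to0$ and
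\[
\lim_{d\to\infty}K_\theta/d\le18\,(1-e^{-R})^2\cos^2(\Lambda/2).
\]
Theorem~\ref{thm:explicit} bounds this limit below by the same expression with $e^{-2\pi}/2$ in place of $18$.

\subsection{Proof of Theorem~\ref{thm:threshold}(d)}
Take $L=\kappa\dot\sigma/\sigma$ and $w=0$. Use the clock $\tau=\log(\sigma/\sigma_0)\in[0,R]$ and the variable $\xi=z/\sigma$. Put $e_1=(1,0)$ and $U=\xi+d\xi/d\tau$. Conditions \eqref{eq:adm} become
\[
|U|\le\kappa|\xi-e_1|,\qquad|U_1|\le\kappa\xi_1 .
\]
We construct a loop from $e_1$ to $e_1$ in three steps.

First, $U=0$ brings $\xi$ to $e_1/2$ in time $\log2$. Second, let $M=2\kappa/(\kappa-1)$ and follow a semicircle from $e_1/2$ to $Me_1$. The set $\{|\xi|\ge\kappa|\xi-e_1|\}$ is the disc with diameter $[\frac\kappa{\kappa+1},\frac\kappa{\kappa-1}]$ on the horizontal axis, and the semicircle avoids it. So both conditions hold strictly along the semicircle when $U=\xi$. By compactness, it can be traversed at any sufficiently small constant speed. Third, $U=0$ brings $\xi$ from $Me_1$ to $e_1$ in time $\log M$.

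The total duration can be made equal to any sufficiently large $R$, and then $\Phi[L,0]=0$. Apply Theorem~\ref{thm:floor}(b). Since $D=\sigma\dot\sigma$, the resulting networks have $\Lip s_\theta\le L/D=\kappa/\sigma^2$ and $\dot S_\theta=dw_\theta^2/D\le3\kappa^2\dot\sigma/\sigma$. Integration gives $I_\theta\le3\kappa^2R$. \qed

\section{Hiding an Arbitrary Network}\label{app:hide}
We prove Theorem~\ref{thm:hide}. As before, $\xi_1(x)$ and $\xi_2(x)$ are the standard deviation and the mean of the pixels. Both are $d^{-1/2}$-Lipschitz, and $\xi_1$ is a seminorm that vanishes on $\one$. On the cube, $\xi_1\le1/2\le\bar\sigma/8$ and $0\le\xi_2\le1$.

\subsection{Construction}
Put $M=(\rho+2)\bar\sigma$. Let $\chi$ equal $1$ on $[0,0.15\bar\sigma]\cup[0.8\bar\sigma,\infty)$, equal $0$ on $[0.3\bar\sigma,0.65\bar\sigma]$, and be linear on the two gaps. Then $\Lip\chi\le7/\bar\sigma$. Run the following four fields in order, each for unit time:
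\begin{enumerate}
\item $M\chi(\xi_1(x))\one$;
\item a field equal to $u_t(x-M\one)$ on $E_t=T_t([0,1]^d)+M\one$, and to $0$ on $\{\xi_2\le\bar\sigma\}$;
\item $-M\chi(\xi_1(x))\one$;
\item $-M(1-\chi(\xi_1(x)))\one$.
\end{enumerate}
On $E_t$ we have $\xi_2\ge M-\rho\bar\sigma=2\bar\sigma$, so the two sets in stage 2 are at distance at least $\bar\sigma\sqrt d$. The prescribed field is therefore $\max(L_\theta(t),\rho(t))$-Lipschitz on their union. Kirszbraun's theorem extends it to $\R^d$ with the same constant, and we choose the extension measurably as in Appendix~\ref{app:proofb}. Each of the other three fields is $7(\rho+2)$-Lipschitz. The total Lipschitz integral is at most $\Lambda_\theta+\rho+21(\rho+2)=\Lambda_\theta+22\rho+42$.

Stages 1, 3 and 4 preserve $\xi_1$. A point $x$ of the cube moves to $x+M\one$ in stage 1 and to $T_1x+M\one$ in stage 2. Stages 3 and 4 together translate every point by $-M\one$. The composite map is thus $T_1$ on the cube.

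Compress stages 1--3 into consecutive thirds of the time window where $\sqrt{v(t)}\in[0.45\bar\sigma,0.5\bar\sigma]$. Compress stage 4 into the window where $\sqrt{v(t)}\in[0.95\bar\sigma,\bar\sigma]$. Use the zero field at all other times. In stage 2, take the new clock proportional to $\int_0^t(1+L_\theta(t')+\rho(t'))\,dt'$. These time changes preserve the composite map and the Lipschitz integral. They define a network $s_{\theta'}$ with $\sup_tL_{\theta'}\le C(1+\Lambda_\theta+\rho)$.

\subsection{Entropy Rate}
Write $x_t=x_0+\sqrt{v(t)}Z$, so that $|\xi_1(x_t)-\sqrt{v(t)}\,\xi_1(Z)|\le\bar\sigma/8$. Consider the event $|\Pi Z-(1,0)|\le0.02$. On this event:
\begin{itemize}
\item in the first window, $0.316\,\bar\sigma\le\xi_1(x_t)\le0.635\,\bar\sigma$ and $\xi_2(x_t)\le1+0.01\,\bar\sigma<\bar\sigma$;
\item in the second window, $\xi_1(x_t)\ge0.806\,\bar\sigma$.
\end{itemize}
In both cases the active field vanishes in a neighborhood of $x_t$. By \eqref{eq:conc}, the event fails with probability at most $Ce^{-d/C}$.

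Each field has a zero of norm at most $\bar\sigma\sqrt d$. Its norm at $x_t$ is therefore always at most $L_{\theta'}(t)(\|x_t\|+\bar\sigma\sqrt d)$. Cauchy--Schwarz gives $\dot S_{\theta'}(t)\le C(1+\Lambda_\theta+\rho)^2\,d\,e^{-d/C}$, and the factor $d$ is absorbed by enlarging $C$. \qed

\end{document}
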